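# MEAN SQUARE RISK OF THE AUTOREGRESSIVE DENSITY ESTIMATOR AND THE ORDER AT WHICH IT BREAKS DOWN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $\hat f_p$ be the autoregressive estimator of order $p<n$ of a density $f$ on $[-\pi,\pi]$, computed from $n$ independent observations. Suppose that $0<m\le f\le M$ and $1\le p\le c_0\,mn/\log(2+M)$, where $c_0$ is an absolute constant. We show that the mean integrated squared error is, up to factors depending only on $m$ and $M$, the sum of $p/n$ and the squared $L^2$ distance from $1/f$ to the trigonometric polynomials of degree $p$. No smoothness is assumed. For $m\le1/(4\pi)$ and $M\ge1$, the range of orders is best possible apart from the value of $c_0$.

For every density, the error is exponentially large if $\liminf p/n>2\operatorname{ess\,inf}f$, and infinite if $3\le n\le 2p$. In contrast, if $f>0$ a.e. and $p\to\infty$, the estimator is consistent in $L^1$ exactly when $p/n\to0$.

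*Key words and phrases.* Density estimation, Yule–Walker equations, mean integrated squared error, lower bounds, orthogonal polynomials on the unit circle.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations on $[-\pi,\pi]$ with distribution $F$, density $f$ and characteristic function $\phi$. Write $F_n$ and $\phi_n$ for the empirical versions. For $1\le p<n$, the autoregressive estimator is the density

$$\hat f_p(x)=\frac{\hat\sigma_p^2}{2\pi}\Big|1+\sum_{j=1}^p\hat\alpha_{jp}e^{ijx}\Big|^{-2}$$

whose characteristic function agrees with $\phi_n$ at $0,\pm1,\dots,\pm p$. Using $\phi$ instead of $\phi_n$ gives a nonrandom approximation $\tilde f_p$.

Carmichael (1978) studied both under the assumptions $0<m\le f\le M$ and $f\in\mathrm{Lip}(\alpha,2)$, $\alpha>\frac12$. He proved that $\tilde f_p\to f$ in $L^2$, and that $\hat f_p$ converges uniformly in probability when $p\to\infty$ and $p^3/n\to0$. Berk (1974) treats the corresponding time series problem, and Hart (1988) studies the mean integrated squared error of a related estimator of ARMA type.

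We ask how far the assumptions on $f$ and $p$ can be relaxed when the error is measured by

$$R_{n,p}=E\int_{-\pi}^{\pi}(\hat f_p-f)^2\,dx .$$

Let $\Delta_p$ be the minimum of $\int_{-\pi}^{\pi}|1/f-P|^2dx$ over trigonometric polynomials $P$ of degree at most $p$. Theorem 6.1 states that, if $0<m\le f\le M$, then

$$R_{n,p}\asymp \frac pn+\Delta_p\qquad\text{for }1\le p\le \frac{c_0\,mn}{\log(2+M)} .$$

Thus smoothness is unnecessary, and $p^3/n$ can be replaced by $p/n$. Section 7 shows that the lower bound on $f$ cannot be dropped, and that the restriction on $p$ has the right form. Section 8 treats the $L^1$ error. We do not determine the best $c_0$, and we give no new sufficient condition for uniform convergence.

Two later lines of work are close to this problem. Concentration inequalities show that the sample Toeplitz matrix is well conditioned, with high probability, when $p\log p$ is small compared with $n$ (Bass and Gröchenig (2005); Cohen, Davenport and Leviatan (2013)). This does not control an expectation, and it fails for larger orders, where the sample has gaps much longer than $1/p$.

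For weights bounded above and below, the orthonormal polynomials are bounded in $L^q$ for some $q>2$, but their maxima can grow like a power of $p$ (Denisov (2016), where the upper bound is credited to Nazarov; see also Alexis, Aptekarev and Denisov (2019)). These results concern the size of $1/\tilde f_p$, whereas we must control the peaks of $\tilde f_p$ and $\hat f_p$. We know of no earlier two-sided bound for $R_{n,p}$.

## 2. Orthogonal polynomial interpretation of the estimator

We identify $[-\pi,\pi]$ with the circle. An integral with no measure shown is taken with respect to $dx/2\pi$, and $\|\cdot\|$ is the corresponding $L^2$ norm. A *polynomial* is a polynomial in $e^{ix}$. Primes denote derivatives in $x$.

Let $\mu$ be a finite measure with at least $p+1$ points of support. Let $g$ be its orthonormal polynomial of degree $p$, and let $K(x,t)$ be the reproducing kernel in $L^2(\mu)$ of the polynomials of degree at most $p$. Put

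$$U=|g|^2,\qquad W=1/U .$$

We use the following classical facts (Simon (2005), Sections 1.5, 1.7 and 2.2). The reversed polynomial $g^*$ has no zero in the closed unit disk, $g^*(0)>0$, and $|g^*|^2=U$ on the circle. Moreover,

$$\int PW=\int P\,d\mu\quad\text{for trigonometric polynomials $P$ of degree}\le p,\tag{2.1}$$

$$K(x,x)=\max\{|Q(x)|^2:\ \deg Q\le p,\ \|Q\|_\mu=1\},\tag{2.2}$$

$$|K(x,t)|^2\le \pi^2\,U(x)U(t)\,|x-t|^{-2},\qquad |x-t|\le\pi .\tag{2.3}$$

The last inequality follows from the Christoffel–Darboux formula. For $\mu=F_n$ we have $W=2\pi\hat f_p$, and for $\mu=F$ we have $W=2\pi\tilde f_p$. We write $w=2\pi f$.

**Theorem 2.1**

*For every density,*

$$R_{n,p}\ge\frac1{\pi n}\sum_{v=1}^p\big(1-|\phi(v)|^2\big).$$

*Hence $R_{n,p}\to0$ requires $p/n\to0$. If $f\ge m$ a.e., then $R_{n,p}\ge 2mp/n$.*

**Proof.**

Apply Bessel's inequality and $E|\phi_n(v)-\phi(v)|^2=(1-|\phi(v)|^2)/n$. The second statement follows because $\phi(v)\to0$. The third follows from $|\phi(v)|\le1-2\pi m$ for integers $v\neq0$. □

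Sections 3 to 6 use the following assumption, which is implied by each of Carmichael's Conditions B and C.

**Conditions D:** $\quad0<m\le f(x)\le M<\infty$ a.e.

We put $u=1/w$, $a=2\pi m\le1$ and $b=2\pi M\ge1$. The letters $c,C$ denote positive constants depending only on $m$ and $M$, while $\beta$ denotes an *absolute* constant. All three may change from line to line.

## 3. Polynomials on an unevenly filled circle

Divide the circle into $N=600p$ half-open cells $I_j$ of length $h=2\pi/N$. Let $\langle j-k\rangle$ be one plus the cyclic distance between the indices $j$ and $k$, so that $\langle j-l\rangle\le\langle j-k\rangle\langle k-l\rangle$.

The Fejér kernel $\Gamma_q(x)=q^{-1}\sin^2(qx/2)/\sin^2(x/2)$ satisfies

$$\Gamma_q(x-t)+h|\Gamma_q'(x-t)|\le\beta N\langle j-k\rangle^{-2},\qquad x\in I_j,\ t\in I_k,\ p\le q\le2p.\tag{3.1}$$

Call a cell *full* for a measure $\mu$ if its mass is at least $a/(2N)$, and *thin* otherwise. For a run $J$ of at most $N$ consecutive cells, let $d(J)$ be the number of thin cells minus the number of full cells. For $\rho\ge0$, we say that $\mu$ is *$\rho$-dense at $j$* if at least half of all cells are full and

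$$d(J)\le\rho+\tfrac18\log\langle j-k\rangle\quad\text{for every $k$ and every run $J$ starting with }I_k .$$

Such a measure is $(\rho+\frac18\log\langle j-l\rangle)$-dense at $l$.

The first lemma combines Bernstein's inequality with local polynomial approximation, a device familiar from sampling theory; compare Kovrijkine (2001).

**Lemma 3.1**

*If $\mu$ is $\rho$-dense at $j$, then for every polynomial $Q$ of degree at most $p$ and every $x\in I_j$,*

$$|Q(x)|^2+h^2|Q'(x)|^2\le Ce^{16\rho}N\sum_l\langle j-l\rangle^{-2}\int_{I_l}|Q|^2d\mu .$$

*In particular, $\mu$ has at least $p+1$ points of support.*

**Proof.**

Let $S(t)=Q(t)\Gamma_{p+1}(t-x)/(p+1)$. This trigonometric polynomial has degree at most $2p$, with $S(x)=Q(x)$ and $S'(x)=Q'(x)$. By Bernstein's inequality it suffices to bound $\max|S|^2$.

Let the maximum be attained at $x_0\in I_k$. Put $D=\rho+\frac18\log\langle j-k\rangle$ and $L=\min(N,\lceil2D\rceil+1)$. The run of $L$ cells starting with $I_k$ contains at least $L/4$ full cells. Regard this run as an interval of the real line, and select $q=\lceil L/8\rceil$ of its full cells, no two adjacent. In each selected cell $I_l$ choose a point at which

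$$|Q|^2\le \frac{2N}a\int_{I_l}|Q|^2d\mu .$$

Interpolate $S$ at these $q$ points by an algebraic polynomial in $t$. The points are at least $h$ apart and within $Lh$ of $x_0$. Hence the sum of the moduli of the Lagrange basis functions at $x_0$ is at most

$$\sum_{s=1}^q\frac{L^{q-1}}{(s-1)!\,(q-s)!}=\frac{(2L)^{q-1}}{(q-1)!}\le e^{2L}.$$

By Bernstein's inequality, the interpolation error at $x_0$ is at most

$$\frac{(2pLh)^q}{q!}\max|S|\le(16eph)^q\max|S|\le\tfrac12\max|S| .$$

Using (3.1), we conclude that one of the selected cells $I_l$ satisfies

$$\max|S|^2\le Ce^{4L}\langle j-l\rangle^{-4}N\int_{I_l}|Q|^2d\mu .$$

Finally, $L\le2D+2$ and $\langle j-k\rangle\le e^L\langle j-l\rangle$ give $e^{3L}\le e^{8+8\rho}\langle j-l\rangle$. Therefore $e^{4L}\le e^{16+16\rho}\langle j-l\rangle^2$. □

The second lemma limits the effect on $U$ of a local change in the measure.

**Lemma 3.2**

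*Let $\mu=\mu^0+\mu^1$, where $\mu^0$ has at least $p+1$ points of support and the nonnegative measure $\mu^1$ is concentrated on a set $S$. Let $U^0,K^0$ correspond to $\mu^0$, and put $\kappa=\mu^1(S)\sup_SK^0(x,x)$. Then*

$$(1+\kappa)^{-3}\sup_SU^0\le\sup_SU\le(1+\kappa)^2\sup_SU^0 .$$

**Proof.**

Let $G,G^0$ be the monic orthogonal polynomials of degree $p$. Their difference $Q=G-G^0$ has degree less than $p$, so orthogonality gives

$$\|Q\|_{\mu^0}^2=-\int G\bar Q\,d\mu^1,\qquad \|Q\|_{\mu^0}^2\le\|Q\|_\mu^2=-\int G^0\bar Q\,d\mu^1 .$$

By (2.2), $\sup_S|Q|\le\kappa\min(\sup_S|G|,\sup_S|G^0|)$. Thus $\sup_S|G|$ and $\sup_S|G^0|$ differ by a factor of at most $1+\kappa$.

A monic orthogonal polynomial has the least norm among monic polynomials of its degree. Together with (2.2), this gives

$$\|G^0\|^2_{\mu^0}\le\|G\|^2_\mu\le\|G^0\|_\mu^2\le(1+\kappa)\|G^0\|_{\mu^0}^2 .$$

Since $U=|G|^2/\|G\|_\mu^2$, the lemma follows. □

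## 4. Bias study

In this section $\mu$ is any probability measure for which at least half of the cells are full. The choice $\mu=F$ will give the bias, and the choice $\mu=F_n$ is used later. Define

$$z_k=N\sup_{I\subset I_k}|\mu(I)-F(I)|,\qquad \xi(x)=\int(2\Gamma_{2p}-\Gamma_p)(x-t)\,d(F-\mu)(t),$$

where the supremum is over intervals. The function $\xi$ has the same Fourier coefficients as $F-\mu$ up to order $p$.

For a number $\varepsilon\in(0,1)$, measure the irregularity of $\mu$ by

$$r_k=\max\Big\{0,\ \log(z_k/\varepsilon),\ \max_Jd(J)\Big\},\qquad \rho_j=\max_k\big(r_k-\tfrac18\log\langle j-k\rangle\big)\ge0,$$

where $J$ ranges over the runs starting with $I_k$. Then $\mu$ is $\rho_j$-dense at $j$, and $z_k\le\varepsilon e^{\rho_j}\langle j-k\rangle^{1/8}$.

Integration by parts on each cell and (3.1) give $|\xi|\le\beta\sum_k\langle j-k\rangle^{-2}z_k$ on $I_j$. Also $N\mu(I_k)\le b+z_k$. We may therefore fix $\varepsilon$, depending only on $m$, so that

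$$|\xi(x)|\le\tfrac12ae^{\rho_j},\qquad \int\Gamma_{p+1}(x-t)\,d\mu(t)\le Ce^{\rho_j},\qquad x\in I_j.\tag{4.1}$$

Let $U_j$ and $W_j$ be the suprema of $U$ and $W$ on $I_j$, and put

$$B=\frac1N\sum_{j:\,\rho_j>0}e^{21\rho_j}U_j .$$

We compare $W$ with $w$ through the symmetrized Itakura–Saito divergence $\Psi=\int\psi$, where

$$\psi=(w-W)(U-u)=\frac{(W-w)^2}{Ww}=\frac{(U-u)^2}{Uu}=Uw+\frac1{Uw}-2 .$$

Although $\psi$ grows only linearly in $W$, it controls the squared error. The reason is that next to every high peak of $W$ there is a much wider interval on which $U$ is comparably large.

**Lemma 4.1**

$$\|W-w\|^2\le C(\Psi+B).$$

**Proof.**

Fix $j$ and write $\rho=\rho_j$. Let $x$ be a point of the closed cell at which $W(x)=W_j$. Since $\Gamma_{p+1}(x-t)\ge cN$ for $t\in I_j$, (2.1) and (4.1) give

$$\int_{I_j}W\le Ce^\rho/N .\tag{4.2}$$

Testing (2.2) with $\sum_{v=0}^pe^{iv(t-x)}$ and using (4.1), we get $K(x,x)\ge cNe^{-\rho}$.

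The polynomial $Q=K(\cdot,x)/K(x,x)^{1/2}$ has norm one in $L^2(\mu)$, so Lemma 3.1 gives $|Q'|\le Ce^{8\rho}N^{3/2}$ on $I_j$. Hence, for a suitable $\theta=ce^{-9\rho}\le\frac12$,

$$|K(t,x)|\ge \tfrac12K(x,x)\qquad\text{if }t\in I_j,\ |t-x|\le\theta h .$$

Apply (2.3) to those of these $t$ for which $|t-x|\ge\theta h/2$. We obtain

$$W_j\le C_1e^{20\rho}\,U(t)\quad\text{on a subinterval of $I_j$ of length }\theta h/2,\tag{4.3}$$

with $C_1$ depending only on $m$ and $M$.

Suppose first that $\rho>0$. By (4.2) and (4.3), $\int_{I_j}W^2\le Ce^{21\rho}U_j/N$. The same bound holds for $\int_{I_j}w^2$, because $1\le W_jU_j\le C_1e^{20\rho}U_j^2$. These cells contribute at most $CB$.

Now let $\rho=0$. If $W_j\le2C_1/a$, then $(W-w)^2=Ww\psi\le C\psi$ on $I_j$. Otherwise $Uw\ge2$ on the subinterval in (4.3), and there $\psi\ge Uw/4\ge cW_j$. In that case (4.2) gives

$$\int_{I_j}(W-w)^2\le W_j\int_{I_j}W+\frac{b^2}N\le \frac{CW_j}N\le C\int_{I_j}\psi .$$

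Summation over $j$ completes the proof. □

Let $P$ be the Fourier partial sum of $u$ of order $p$, and put $\delta=\|u-P\|$. Then $\Delta_p=(2\pi)^3\delta^2$.

**Lemma 4.2**

$$\|W-w\|^2\le C(\delta^2+\|\xi\|^2+B),\qquad \delta^2\le C(\|W-w\|^2+\|\xi\|^2+B).$$

**Proof.**

By (2.1), $\int(w-W)(U-P)=\int(U-P)\xi$. Thus

$$\Psi=\int(w-W-\xi)(P-u)+\int(U-u)\xi .$$

We have $|(U-u)\xi|\le\frac12\psi+\frac12Uu\xi^2$. On cells with $\rho_j=0$, (4.1) gives

$$Uu\xi^2\le u^2\xi^2(2+\psi)\le2a^{-2}\xi^2+\tfrac14\psi .$$

On the other cells, $Uu\xi^2$ has total integral at most $CB$. After moving $\frac58\Psi$ to the left side, we find

$$\Psi\le C\big(\delta\|W-w\|+\delta\|\xi\|+\|\xi\|^2+B\big).\tag{4.4}$$

Next let $H$ be the outer function in the disk with $|H|^2=u$ on the circle and $H(0)>0$. Then

$$g^*(0)/H(0)=\exp\Big(\tfrac12\int\log (Uw)\Big)\ge1+\tfrac12\int\log (Uw),$$

and therefore

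$$\|1-g^*/H\|^2\le\int\big(Uw-1-\log (Uw)\big)\le\Psi .$$

The function $g^*\bar H$ has no frequencies above $p$, and $u-g^*\bar H=u(1-g^*/H)$. Since $u$ is real, it follows that $\delta^2\le2a^{-2}\Psi$.

With Lemma 4.1, this shows that $\|W-w\|^2+\delta^2$ is bounded by a constant times the right side of (4.4). Both assertions now follow from the arithmetic–geometric mean inequality. □

**Theorem 4.3**

*Under Conditions D, for every $p\ge1$,*

$$c\,\Delta_p\le\int_{-\pi}^\pi(\tilde f_p-f)^2dx\le C\Delta_p .$$

**Proof.**

For $\mu=F$ every cell is full and every $z_k$ is zero. Hence $\xi=0$ and $B=0$ in Lemma 4.2. □

Since $\Delta_p\to0$, the $L^2$ conclusion of Carmichael's Theorem 4.6 holds without a Lipschitz condition. Ibragimov (1964) gives related connections between smoothness and the prediction error.

## 5. Contribution of the irregular parts of the sample

We now take $\mu=F_n$ and assume

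$$1\le p\le c_0\,mn/\log(2+M).\tag{5.1}$$

Put $\Lambda=n/N$. By taking the absolute constant $c_0$ small, we can make $a\Lambda$ exceed any given absolute constant.

Chernoff's bound, applied to the number of observations in a union of cells, gives

$$\Pr(s\text{ given cells are all thin})\le e^{-a\Lambda s/8}.\tag{5.2}$$

We also have, for each even integer $q\ge2$,

$$Ez_k^q\le C_q\Lambda^{-q/2},\tag{5.3}$$

where $C_q$ depends on $q,m,M$. Indeed, if $\nu$ observations fall in $I_k$, then $\Lambda z_k\le|\nu-E\nu|+2\nu D_\nu$, where $D_\nu$ is their Kolmogorov statistic for the conditional law on $I_k$. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), $\Pr(\sqrt\nu D_\nu>y\mid\nu)\le\beta e^{-2y^2}$, and the binomial moment bounds give (5.3).

Let $\Omega$ be the event that at most $N/6$ cells are thin.

**Lemma 5.1**

*If $c_0$ is small enough, then $\Pr(\Omega)\ge\frac12$ and $E[\|W-w\|^2;\Omega^c]\le C/n$.*

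**Proof.**

By (5.2), $\Pr(\Omega^c)\le2^Ne^{-an/48}$, which gives the first statement.

Let $K^*=\max_xK(x,x)$. We have $K(x,x)\ge1$ and, by Bernstein's inequality, $|\partial_tK(x,t)|\le pK^*$. Hence $|K(x,t)|\ge\frac12$ when $|t-x|=1/(2pK^*)$. Since $U\le K^*$, (2.3) yields

$$\max W\le16\pi^2p^2(K^*)^3 .$$

Let $\sigma$ be the largest number such that some $p+1$ observations are at mutual circular distances at least $\sigma$. Seen from any one of these, the $s$-th nearest of the others is at chordal distance at least $s\sigma/\pi$. Their Lagrange basis polynomials in $e^{ix}$ are therefore bounded by $(2\pi/\sigma)^p/p!$. With $Y=1/(8Mp\sigma)$, (2.2) gives

$$K^*\le n^2(8ebY)^{2p}.$$

If $\sigma<t$, a maximal $t$-separated subset of the sample has at most $p$ points. Then there are $p$ observations such that each remaining one is within $t$ of one of them. Thus, for $y\ge1$ and $n\ge2p$,

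$$\Pr(Y>y)\le\binom np(4y)^{-(n-p)}\le y^{-n/2}.$$

It follows that $EY^{12p}\le2$ when $n\ge48p$. Finally, $\|W-w\|^2\le\max W+b$, so the Schwarz inequality gives

$$E[\|W-w\|^2;\Omega^c]\le Cn^8(8eb)^{6p}\,2^{300p}e^{-an/96}.$$

Under (5.1), with $c_0$ small, this is at most $Cn^8e^{-an/200}\le C/n$. □

It remains to bound $B$. Irregular cells are rare, but $U$ depends on the whole sample and might be large precisely on those cells. We exclude this by removing the observations responsible for the irregularity and drawing them again, in the manner of the local modification arguments of percolation theory.

**Lemma 5.2**

*If $c_0$ is small enough, then $E[B;\Omega]\le Cp/n$.*

**Proof.**

Extend the sample to an infinite sequence. For $s>p$, let $\mu_s$ put mass $1/n$ at each of $X_1,\dots,X_s$, and let $U^{(s)}$ correspond to $\mu_s$. Put

$$V_{j,s}=\sum_l\langle j-l\rangle^{-2}\int_{I_l}U^{(s)}d\mu_s ,$$

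with $V_{j,s}=0$ for $s\le p$. Since $\int U^{(s)}d\mu_s=1$,

$$\sum_jV_{j,s}\le3.\tag{5.4}$$

*Step 1: locating the irregularity.* For an integer $r\ge1$, a *witness of size $r$ for $j$* is a pair $(J,A)$ of one of the following two kinds, where $\langle j-k\rangle\le e^{8r}$:

(i) $J$ is the run of $r\le N/3$ cells starting with $I_k$, and $A=\{d(J)>0\}$;

(ii) $J=I_k$, and $A=\{z_k>\varepsilon e^{r-1}\}$.

There are at most $4e^{8r}$ such witnesses. The event $A$ depends only on the observations in $J$. By (5.2) and (5.3),

$$\Pr(A)\le\pi_r:=2^re^{-a\Lambda r/16}+C_q\Lambda^{-q/2}e^{-qr}.\tag{5.5}$$

On $\Omega\cap\{\rho_j>0\}$, the event $A$ occurs for some witness of size $r\ge\rho_j$. To see this, take $k$ attaining the maximum in the definition of $\rho_j$. Then $\rho_j\le r_k$ and $\langle j-k\rangle\le e^{8r_k}$. If $r_k=d(J)$, let $r\ge r_k$ be the number of cells in $J$. More than half of them are thin, so $r\le N/3$. Otherwise take kind (ii), with $r=\lceil r_k\rceil$.

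*Step 2: removing the observations in $J$.* Fix $j$ and a witness of size $r$. Put $S=I_j\cup J$ and $\nu_r=3(b/a)\Lambda e^{4r}$. Every cell $I_l$ of $S$ satisfies $\langle j-l\rangle\le e^{9r}$.

Given finitely many points outside $J$, let $\mu^0$ put mass $1/n$ at each. Define $Z=\sup_SU^0$ if $\mu^0$ is $3r$-dense at $j$, and $Z=0$ otherwise. In the first case $\mu^0$ is $5r$-dense at every cell of $S$. Lemma 3.1 then gives, for $\deg Q\le p$,

$$\sup_S|Q|^2\le Ce^{98r}N\sum_l\langle j-l\rangle^{-2}\int_{I_l}|Q|^2d\mu^0.\tag{5.6}$$

Suppose that such a $\mu^0$ is the restriction of $\mu_s$ to $J^c$, and that at most $\nu_r$ of $X_1,\dots,X_s$ lie in $J$. By (5.6) and (2.2), Lemma 3.2 applies with $\kappa\le (\nu_r/n)\,Ce^{98r}N\le Ce^{102r}$. Applying (5.6) also to the orthonormal polynomial of $\mu_s$, we obtain

$$\sup_SU^{(s)}\le Ce^{\beta r}Z,\qquad Z\le Ce^{\beta r}NV_{j,s}.\tag{5.7}$$

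These suppositions hold for $s=n$ on $\Omega\cap\{\rho_j\le r\}$. Indeed, emptying $J$ raises $d$ by at most $2r$ on any run, and leaves at most $N/6+N/3$ thin cells. Also $r_l\le3r$ for every cell $I_l$ of $J$, so $J$ contains at most $\Lambda r(b+e^{3r})\le\nu_r$ observations.

Let $\zeta(\ell)$ be the expectation of $Z$ for $\ell$ independent points drawn from $F$ conditioned on $J^c$. Given the number of observations in $J$, the configurations inside and outside $J$ are independent. The first part of (5.7) therefore gives

$$E\big[U_j;\,A\cap\Omega\cap\{\rho_j\le r\}\big]\le Ce^{\beta r}\pi_r\max_{n-\nu_r\le\ell\le n,\ \ell\ge1}\zeta(\ell).\tag{5.8}$$

*Step 3: filling $J$ again.* Fix $\ell$ as in (5.8). In the infinite sequence, let $\tau$ be the index of the $\ell$-th observation outside $J$, and compute $Z$ from the first $\ell$ observations outside $J$. Then $\tau$ and $Z$ are independent. Since $F(J)\le br/N$ and $F(J^c)\ge2a/3$,

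$$E(\tau-\ell)=\ell\,F(J)/F(J^c)\le\nu_r/2 .$$

Thus the event $\{\tau-\ell\le\nu_r\}$ has probability at least $\frac12$. On it, $|\tau-n|\le\nu_r$ and the second part of (5.7) holds with $s=\tau$ (trivially so if $Z=0$). Consequently,

$$\zeta(\ell)\le2E[Z;\tau-\ell\le\nu_r]\le Ce^{\beta r}N\sum_{|s-n|\le\nu_r}EV_{j,s}.\tag{5.9}$$

*Step 4: summation.* Insert (5.9) in (5.8), multiply by $e^{21r}/N$, and sum over all witnesses and all $j$. By Step 1 and (5.4),

$$E[B;\Omega]\le C\Lambda\sum_{r\ge1}e^{\beta r}\pi_r .$$

Here $\beta$ is absolute and does not depend on $q$. In (5.5) choose $q\ge\beta+4$, and take $c_0$ so small that $a\Lambda\ge32(\beta+2)$. The right side is then at most

$$C\Lambda\big(e^{-a\Lambda/32}+\Lambda^{-2}\big)\le C/\Lambda .$$

Since $1/\Lambda=600p/n$, the lemma follows. □

## 6. Mean square consistency of $\hat f_p$

**Theorem 6.1**

*There is an absolute constant $c_0>0$ such that, under Conditions D and for $1\le p\le c_0mn/\log(2+M)$,*

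$$c\Big(\frac pn+\Delta_p\Big)\le R_{n,p}\le C\Big(\frac pn+\Delta_p\Big),$$

*where $c$ and $C$ depend only on $m$ and $M$.*

**Proof.**

We have $2\pi R_{n,p}=E\|W-w\|^2$. The kernel defining $\xi$ has fewer than $4p$ nonzero Fourier coefficients, all in $[0,1]$, so $E\|\xi\|^2\le4p/n$.

For the upper bound, use the first inequality of Lemma 4.2 and Lemma 5.2 on $\Omega$, and Lemma 5.1 on $\Omega^c$.

For the lower bound, integrate the second inequality of Lemma 4.2 over $\Omega$. This gives $\delta^2/2\le C(R_{n,p}+p/n)$. By Theorem 2.1, $p/n\le R_{n,p}/(2m)$. □

**Corollary 6.1.1**

*Assume Conditions D and $p\to\infty$. Then $R_{n,p}\to0$ if and only if $p/n\to0$. If also $f\in\mathrm{Lip}(\alpha,2)$ for some $0<\alpha\le1$ and $p\asymp n^{1/(2\alpha+1)}$, then $R_{n,p}=O(n^{-2\alpha/(2\alpha+1)})$.*

**Proof.**

The first statement follows from Theorems 2.1 and 6.1. The condition $f\in\mathrm{Lip}(\alpha,2)$ means that $\|f(\cdot+t)-f\|=O(|t|^\alpha)$. It passes to $1/f$ because $f\ge m$. Jackson's theorem then gives $\Delta_p=O(p^{-2\alpha})$. □

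## 7. Breakdown of $\hat f_p$ at high orders

In this section $f$ is an arbitrary density and $\mu=F_n$. If $f\notin L^2$, then $R_{n,p}=\infty$. We may therefore assume in the proofs that $f\in L^2$, in which case

$$2\pi R_{n,p}\ge\tfrac12E\|W\|^2-\|w\|^2 .$$

It is classical that an isolated mass point attracts a zero of the orthogonal polynomial (see Simon (2005)). The next lemma measures the cost of this in $L^2$.

**Lemma 7.1**

*If $Q$ is a polynomial of degree less than $p$ with $|Q(X_l)|\le1$ for $l=2,\dots,n$, then*

$$\|W\|^2\ge|Q(X_1)|^2/(64n^4).$$

**Proof.**

Put $x=X_1$. Since $g$ is orthogonal to $Q$ and $\sum_l|g(X_l)|^2=n$,

$$|g(x)Q(x)|\le\sum_{l\ge2}|g(X_l)|\le n .$$

Hence $W(x)\ge|Q(x)|^2/n^2$.

Let $I$ be the set of points within distance $4\pi U(x)$ of $x$. Its normalized length is at most $4U(x)$. By (2.3), $\int_{I^c}|K(x,\cdot)|^2W\le\frac14$, and so $\int_{I^c}|K(x,\cdot)|W\le\frac12$. On the other hand, (2.1) and (2.2) give

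$$\int K(x,\cdot)W=1,\qquad \int|K(x,\cdot)|^2W=K(x,x)\le n .$$

The Schwarz inequality now yields $\int_IW\ge1/(4n)$. A second application gives $\|W\|^2\ge W(x)/(64n^2)$. □

**Theorem 7.2**

*Let $f$ be any density.*

*(a) If $p<n$ and $3\le n\le2p$, then $R_{n,p}=\infty$.*

*(b) If $\lambda>2\operatorname{ess\,inf}f$, there is an $\eta>0$ such that $R_{n,p}\ge e^{\eta n}$ for all large $n$ and all $p$ with $\lambda n\le p<n$.*

**Proof.**

(a) Put $\sigma=\max_{l\ge3}|e^{iX_l}-e^{iX_2}|$, and apply Lemma 7.1 to $Q(x)=((e^{ix}-e^{iX_2})/\sigma)^{p-1}$. Almost surely $X_2$ is a Lebesgue point at which $f$ is positive. For small $t$, $\Pr(\sigma\le t\mid X_2)$ is then at least a positive multiple of $t^{n-2}$. Since $2p-2\ge n-2\ge1$,

$$E(\sigma^{2-2p}\mid X_2)=\infty .$$

Given $X_2$, the variables $X_1$ and $\sigma$ are independent. Thus $E|Q(X_1)|^2=\infty$.

(b) Let $J$ be an open arc of half-length $\theta<\pi$, and rotate the circle so that it is centered at $0$. With $T_{p-1}$ the Chebyshev polynomial, put

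$$Q(x)=e^{i(p-1)x/2}\,T_{p-1}\Big(\frac{\cos(x/2)}{\cos(\theta/2)}\Big).$$

This is a polynomial of degree $p-1$, and $|Q|\le1$ off $J$. On $J$ we have $|Q|\ge\frac12e^{(p-1)G}$, where

$$G(x)=\operatorname{arccosh}\frac{\cos(x/2)}{\cos(\theta/2)} .$$

Apply Lemma 7.1 on the event that $X_1$ is the only observation in $J$:

$$E\|W\|^2\ge\frac{(1-F(J))^{n-1}}{256\,n^4}\int_Je^{2(p-1)G}\,dF.\tag{7.1}$$

Since $G$ is continuous, it suffices to find an arc $J$, and a point $x\in J$ in the support of $F$, such that

$$2\lambda G(x)>-\log(1-F(J)).\tag{7.2}$$

If the support is the whole circle, center $J$ at a Lebesgue point $x$ with $2f(x)<\lambda$. Then $G(x)\ge\theta/2$ and $F(J)=2\theta f(x)+o(\theta)$. So (7.2) holds for small $\theta$.

Otherwise, take a component arc of the complement of the support, and let $x$ be one of its endpoints. Obtain $J$ by lengthening this arc by $s$ at each end. As $s\to0$, $G(x)$ is of exact order $\sqrt s$. Since $f\in L^2$, the Schwarz inequality gives $F(J)=o(\sqrt s)$. Again (7.2) holds. □

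**Corollary 7.2.1**

*Let $f$ be bounded. Then $R_{n,p}\to0$ for every sequence of orders with $p\to\infty$ and $p/n\to0$ if and only if $\operatorname{ess\,inf}f>0$. If $\operatorname{ess\,inf}f=0$, there is such a sequence with $R_{n,p}\to\infty$.*

**Proof.**

Sufficiency is Corollary 6.1.1. If $\operatorname{ess\,inf}f=0$, then $R_{n,\lceil n/k\rceil}\to\infty$ for each fixed $k\ge2$, by Theorem 7.2(b). Let $k$ increase slowly enough with $n$. □

**Corollary 7.2.2**

*Let $0<m\le1/(4\pi)$ and $M\ge1$. There are a density with $m\le f\le M$ and an $\eta>0$ such that $R_{n,p}\ge e^{\eta n}$ for all large $n$ and all $p$ with*

$$2\pi mn/\log(2+M)\le p<n .$$

**Proof.**

Let $f=M$ on an arc of length $(1-2\pi m)/(M-m)\le1/M$, and let $f=m$ on the complementary arc $J$. Then $\cos(\theta/2)\le1/(4M)$, so $G\ge\log(4M)>\log(2+M)$ at the center of $J$. Also $1-F(J)\ge1-2\pi m\ge e^{-4\pi m}$. Thus (7.2) holds with $\lambda=2\pi m/\log(2+M)$. □

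A single zero of $f$ can bring the breakdown down to a power of $n$.

**Corollary 7.2.3**

*Let $f(x)$ be proportional to $|x|^\gamma$, $\gamma>0$. If $11\,n^{1/(1+\gamma)}\log n\le p<n$, then $R_{n,p}\to\infty$.*

**Proof.**

In (7.1) take $\theta=n^{-1/(1+\gamma)}$, so that $F(J)\le1/n$. The interval $|x|\le\theta/2$ has probability $(2\pi)^{-1-\gamma}/n$, and on it $G\ge\theta/4$. Hence $E\|W\|^2$ is at least a positive multiple of $n^{-5}e^{(p-1)\theta/2}$, which tends to infinity. □

For $\gamma<1$, both $1/f$ and $\log f$ are integrable, as Carmichael's Conditions A require. For $\gamma>2$, the divergence occurs at orders satisfying $p^3/n\to0$.

## 8. Consistency of $\hat f_p$ in $L^1$

The densities of Corollary 7.2.3 can still be estimated in $L^1$ at every order with $p\to\infty$ and $p=o(n)$. The sufficiency proof below adapts to empirical measures an argument used in the theory of orthogonal polynomials for a.e. positive weights; see Máté, Nevai and Totik (1987).

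**Theorem 8.1**

*If $f>0$ a.e., $p\to\infty$ and $p/n\to0$, then $\int_{-\pi}^\pi|\hat f_p-f|\,dx\to0$ almost surely. If $\limsup p/n>0$, there is no density for which this integral tends to zero in probability.*

**Proof.**

Let $\omega_n$ be the supremum of $F(A)-F_n(A)$ over unions $A$ of at most $p$ arcs. Partition the circle into $k=\lceil\sqrt{np}\,\rceil$ arcs $A_j$ of equal probability. Then

$$\omega_n\le 2p/k+\sum_j|F_n(A_j)-1/k| .$$

The sum has expectation at most $\sqrt{k/n}$, and changes by at most $2/n$ when one observation is changed. The bounded differences inequality and the Borel–Cantelli lemma give $\omega_n\to0$ almost surely. Fix a sample sequence for which this holds and $\phi_n(v)\to\phi(v)$ for all integers $v$.

Put $\varepsilon_n=\sqrt{\omega_n}+1/n$ and $v_n=W+\varepsilon_n$. By (2.1), $v_n\,dx\to w\,dx$ weakly. The function $1/v_n$ is at most $\min(U,1/\varepsilon_n)$, and its upper level sets are unions of at most $p$ arcs. Hence

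$$\int w/v_n\le\int U\,dF_n+\omega_n/\varepsilon_n=1+o(1).$$

Let $t>0$. Since $w>0$ a.e., there is a continuous real function $\chi$ with $\|1-\chi\sqrt w\|\le t$. Expanding the square gives

$$\limsup_n\big\|\chi\sqrt{v_n}-\sqrt{w/v_n}\big\|^2\le\|1-\chi\sqrt w\|^2\le t^2 .$$

Now

$$\chi(v_n-w)=\sqrt{v_n}\big(\chi\sqrt{v_n}-\sqrt{w/v_n}\big)+\sqrt w\big(1-\chi\sqrt w\big),$$

so $\limsup\int|\chi|\,|v_n-w|\le2t$. Outside a set of normalized measure at most $4t^2+t$, we have $\chi\sqrt w\ge\frac12$ and $w\le1/t$, and hence $\chi\ge\sqrt t/2$. As $t$ is arbitrary, $W\to w$ in measure. Scheffé's lemma gives convergence in $L^1$.

For the converse, pass to a subsequence with $p\ge\lambda n$, $\lambda>0$. Put

$$S(x)=\int\Gamma_{p+1}(x-t)\,d(F_n-F)(t).$$

By (2.1), $S$ is a Fejér mean of $W-w$, so $\int|S|\le\int|W-w|\le2$.

Let $x$ be a Lebesgue point with $f(x)>0$. The variable $\Gamma_{p+1}(x-X_1)$ lies in $[0,n]$, its mean tends to $w(x)$, and its second moment is of exact order $p$. Hence $ES(x)^2$ is eventually bounded away from zero and infinity, and

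$$ES(x)^4\le3\big(ES(x)^2\big)^2+ES(x)^2 .$$

Hölder's inequality gives $\liminf E|S(x)|>0$. By Fatou's lemma, $\liminf E\int|W-w|>0$. Since the integral is bounded, it does not tend to zero in probability. □
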